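# The Multi-Agent Logic of Semi-Public Queries Has No Finite Axiomatisation by Globally Sound Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic $\mathsf{SPQ}$ of Dolgorukov, Galimullin and Gladyshev, groups of agents buy private answers to publicly observed propositional questions. The logic has common knowledge, and it was introduced with a finite schematic proof system stated to be complete. We show that, for two or more agents, this system is incomplete and no system of the same kind can replace it. For every $d\ge1$ we give a valid formula with $d+1$ nested queries that cannot be derived from valid axiom schemes nesting at most $d$ queries, using globally sound schematic rules that mention at most $d$ queried formulas each. We also show that queries cannot be translated into any static language with finitely many connectives definable in monadic second-order logic, such as relativised common knowledge. Finally, every additional nested query increases expressive power. All of these results hold even if queries cost nothing.

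## 1 Introduction

We prove lower bounds on axiomatisations of the logic of semi-public queries $\mathsf{SPQ}$ [6]. Its operator $[?_G^A]$ lets a group $G$ pay to learn whether a propositional formula $A$ is true. The other agents see the question but not the answer.

There are two standard ways to axiomatise common knowledge after an update (see [2]). The first adds an induction rule for formulas such as $[?_G^A]C_H\varphi$. The second enriches the static language until updates can be translated away. For public announcements, both have a finite form: one extra rule suffices [5], and so does one extra connective [4]. The authors of [6] take the first way and state that their system is complete [6, Theorem 3.7].

We show that neither way has a finite form for $\mathsf{SPQ}$ with at least two agents.

1. **Induction rules.** The system of [6] misses a valid formula with two nested queries. More generally, every globally sound schematic calculus with a bound $d\ge1$ on the queries in its axioms and rules misses a valid formula with $d+1$ nested queries (Theorem 3.8). Global soundness means that rules preserve validity in classes of models closed under queries. The calculus may have infinitely many axioms and rules, and rules may have infinitely many premises.
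2. **Reduction.** No finite set of static connectives definable in monadic second-order logic (MSO) expresses all of $\mathsf{SPQ}$ (Theorem 4.4). Within $\mathsf{SPQ}$ itself, $d+1$ nested queries express more than $d$ (Theorem 4.5).

The idea behind the first result is as follows. To prove common knowledge by induction, one needs a definable set of states that is closed under the agents' relations. In our model the relevant set stops being definable at the *first* query of a sequence, but becomes closed only at the *last*. An axiom or rule that spans too few queries never has both properties available.

Section 2 recalls $\mathsf{SPQ}$ and defines the calculi we consider. Section 3 proves the lower bound for calculi, and Section 4 the results on expressivity. Earlier work is discussed in Section 5 and open questions in Section 6.

## 2 Logic of Semi-Public Queries

### 2.1 Language

Fix a finite set of agents containing two distinct agents $a$ and $b$. Formulas are given by
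$$\varphi ::= p \mid z_1t_1+\dots+z_kt_k\ge z \mid \neg\varphi \mid \varphi\wedge\varphi \mid K_i\varphi \mid C_G\varphi \mid [?_G^A]\varphi .$$
Here $p$ is a propositional letter, $A$ is a propositional formula, $G$ is a non-empty group, and the $z$'s are integers. Each term is a budget $\mathsf b_i$ or a cost $\mathsf c_i(A)$.

We write $C$ for $C_{\{a,b\}}$, and $\hat K_i$, $\hat C$ for the duals. In $[?_G^A]$ we call $A$ the *queried formula*. The *query depth* of a formula is the maximal nesting of its query modalities. Its *modal depth* is the maximal nesting of the operators $K_i$ and $C_G$.

When $n$ is fixed and $0\le j<2^n$, let $\gamma_j$ be the conjunction of literals in $p_1,\dots,p_n$ that encodes $j$ in binary. A state satisfying $\gamma_j$ has *colour* $j$.

### 2.2 Semantics

A model has a set of states, an equivalence relation $\sim_i$ for each agent, and a valuation. It also gives each term a non-negative rational value at each state. Tautologies cost $0$, and costs are invariant under propositional equivalence and negation. The operator $K_i$ quantifies over $\sim_i$, and $C_G$ over the transitive closure of $\bigcup_{i\in G}\sim_i$.

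The query $?_G^A$ charges each member of $G$ the amount $\min_{j\in G}\mathsf c_j(A)/|G|$. The updated model keeps the states where all members can pay, and their budgets drop by this amount. For $i\in G$, the relation $\sim_i$ is restricted to pairs that agree on $A$. The formula $[?_G^A]\varphi$ holds at $w$ if $w$ is deleted or satisfies $\varphi$ in the updated model.

A model is *free* if all its costs and budgets are $0$. In a free model no query deletes a state, each inequality has a fixed truth value, and all updates are again free. A class of free models is *closed* if it contains all updates of its members.

All models constructed below are free. In them, agents other than $a$ and $b$ have the identity relation, and letters we do not mention are false. Thus $C_H$ coincides with $C$ if $a,b\in H$, and otherwise with $K_a$, $K_b$ or the identity operator. *Components* and *connectedness* always refer to $\sim_a\cup\sim_b$.

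### 2.3 Calculi

**Definition 2.1 (Calculus).** A *scheme* is a formula that may also contain formula variables as atoms, outside terms and queried formulas. A *rule* consists of a set of schemes, its premises, and one further scheme, its conclusion. An *axiom* is a rule without premises. An *instance* of a rule replaces its variables uniformly by arbitrary formulas. A *calculus* is any set of rules, and its *theorems* form the least set closed under their instances.

Each choice of letters, groups, coefficients and propositional formulas gives a separate rule. So arbitrary side conditions on these parameters are permitted.

**Definition 2.2 (Soundness and boundedness).** A calculus is *globally sound* if, for every instance of its rules and every closed class of free models, validity of the premises in the class implies validity of the conclusion in the class. It is *$d$-bounded* if

- every axiom has query depth at most $d$, and
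- every other rule contains at most $d$ distinct queried formulas.

We ask for soundness only over free models, which makes the lower bound stronger. The bounds concern the schemes, and the formulas substituted into them are unrestricted. For rules we count queried formulas because premises $X\leftrightarrow[?_G^A]Y$ can abbreviate any nesting.

A *finite schematic axiomatisation* is given by finitely many templates, each displaying a fixed number of query modalities. It is therefore $d$-bounded for some $d$.

**Example 2.3.** The system of [6, Table 1] is globally sound and $1$-bounded. Its axioms are valid in free models and have query depth at most one. Modus ponens, necessitation and the static induction rule contain no queries and preserve truth throughout a model. Each of the two remaining rules has one queried formula.

- (Rep) infers $[?_G^A]X\leftrightarrow[?_G^A]Y$ from $X\leftrightarrow Y$. Its conclusion holds throughout a model whenever its premise holds throughout the updated model.
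- (RC2) infers $X\to[?_G^A]C_HY$ from $X\to[?_G^A]Y$ and a premise saying that $X$ is preserved along the $H$-edges that survive the query. By induction on paths, it preserves truth throughout a model.

## 3 A Lower Bound for Axiomatisations of $\mathsf{SPQ}$

Fix $d\ge1$. Put $n=d+1$, $m=2^n$ and $\Gamma=\{0,\dots,m-1\}$. We define a valid formula $\Phi_d$ and refute it in a non-standard semantics. We then show that this semantics validates all theorems of every globally sound $d$-bounded calculus.

Let
$$\psi:=\hat K_b\gamma_0,\qquad \chi:=\hat K_b\Big(\gamma_0\wedge\bigwedge_{j\in\Gamma}\hat K_a\gamma_j\Big),$$
$$\mathrm{Inv}:=\bigwedge_{k=1}^{n}(\mathsf c_a(p_k)=0)\ \wedge\ \bigwedge_{j\in\Gamma}\big((\chi\wedge\gamma_j)\to K_a(\gamma_j\to\chi)\big),$$
$$\Phi_d:=(\chi\wedge C\,\mathrm{Inv})\to[?_a^{p_1}]\cdots[?_a^{p_n}]\,C\psi .$$

**Lemma 3.1.** *$\Phi_d$ is valid in all models.*

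*Proof.* Let the antecedent hold at $w$, and let $D$ be the component of $w$. The queries cost nothing in $D$, so all states of $D$ survive them. Afterwards $\sim_b$ is unchanged on $D$, and $\sim_a$ keeps only pairs of equal colour.

Consider the states of $D$ that satisfied $\chi$ before the queries. This set contains $w$. It is closed under $\sim_b$ by the form of $\chi$, and under the new $\sim_a$ by $\mathrm{Inv}$. Each of its states still has a $b$-neighbour of colour $0$. Hence $C\psi$ holds at $w$ after the queries. ∎

### 3.1 A non-standard semantics

**Definition 3.2 (The model $\mathcal M$).** Each state has a colour in $\Gamma$ and a *position* in $\mathbb Z$. The set $W$ of states is the disjoint union of the following $a$-classes.

- *Pockets.* For each $t\in\mathbb Z$ and each $S$ with $\emptyset\ne S\subsetneq\Gamma$: one state of each colour in $S$, all at position $t$.
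- *Full pockets.* For each $t\ge1$: one state of each colour in $\Gamma$, all at position $t$.
- *Links.* For each $t\ne0$: two states of colour $t\bmod m$, at positions $t$ and $t+1$. We call this link $t$.
- *Bridges.* For each ordered pair of colours $i\ne j$: a state of colour $i$ at position $0$ and a state of colour $j$ at position $1$.
- *The tail.* Two states $z,z'$ of colour $1$ at position $0$.

The $b$-classes are $\{z\}$ and, for each $t$, the set of states other than $z$ at position $t$.

So $\mathcal M$ consists of two half-lines joined by bridges. The full pockets mark the right half, and $\chi$ holds exactly there. Any informative query by $a$ breaks up all full pockets, but removing all bridges takes $n$ queries.

A *stage* is a pair $s=(P_a,P_b)$ of equivalence relations on $\Gamma$. The model $\mathcal M^s$ restricts $\sim_x$ to pairs with $P_x$-equivalent colours, for $x\in\{a,b\}$. Write $s\le s'$ if both relations of $s'$ refine those of $s$.

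A query $?_G^A$ turns $\mathcal M^s$ into $\mathcal M^{s'}$, where $s'$ splits the classes of $P_x$ according to $A$ for each $x\in G\cap\{a,b\}$. So the finitely many models $\mathcal M^s$ form a closed class. We call $s$

- *initial* if $P_a=\Gamma\times\Gamma$, and *final* if $P_a$ is the identity;
- *joined* if the graph $(\Gamma,P_a\cup P_b)$ is connected, and *split* otherwise.

**Lemma 3.3.**

1. *If $s$ is joined, all states at any one position are connected in $\mathcal M^s$. If in addition $s$ is not final, then $\mathcal M^s$ is connected.*
2. *If $s$ is split, every component of $\mathcal M^s$ misses some colour and lies within $2m$ consecutive positions.*
3. *For each joined $s$ there is a formula $\delta_s$ that is true everywhere in $\mathcal M^s$ and false everywhere in $\mathcal M^{s'}$ for all $s'\ne s$.*

*Proof.* (1) Fix a position. States other than $z$ with $P_b$-equivalent colours are $b$-related. Distinct $P_a$-equivalent colours are connected through a two-element pocket, which exists as $m\ge4$. Also $z\sim_a z'$. This gives the first claim. All links survive at every stage, and some bridge survives if $s$ is not final. This gives the second.

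(2) The colours along a path stay in one component of $(\Gamma,P_a\cup P_b)$. So a component of $\mathcal M^s$ misses some colour $j$, and contains no link $t$ with $t\equiv j\pmod m$. Such links are at most $2m$ apart, and each is the only connection between its two positions.

(3) Let $\delta_s$ be the conjunction of all $\hat C\gamma_j$ and, for $x\in\{a,b\}$ and $i,j\in\Gamma$, of the formulas $\hat C(\gamma_i\wedge\hat K_x\gamma_j)$, negated when $(i,j)\notin P_x$. At a split stage, some $\hat C\gamma_j$ fails at each state by (2). At a joined stage $(P'_a,P'_b)$, part (1) shows that all $\hat C\gamma_j$ hold, and that $\hat C(\gamma_i\wedge\hat K_x\gamma_j)$ holds iff $(i,j)\in P'_x$. ∎

Write $\|\varphi\|_s$ for the ordinary truth set of $\varphi$ in $\mathcal M^s$.

**Definition 3.4 (Non-standard truth).** The set $[\![\varphi]\!]_s\subseteq W$ is defined by the usual recursive clauses in $\mathcal M^s$, with a query passing to the updated stage. There is one exception. If $s$ is joined and $a,b\in H$, then
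$$[\![C_H\varphi]\!]_s=\begin{cases}W&\text{if }[\![\varphi]\!]_s=W,\\ \emptyset&\text{otherwise.}\end{cases}$$

By Lemma 3.3(1), this clause agrees with the usual one unless $s$ is final. Every refinement of a split stage is split, so $[\![\varphi]\!]_s=\|\varphi\|_s$ for all split $s$ and all $\varphi$.

**Lemma 3.5.** *At the stage $s_0=(\Gamma\times\Gamma,\Gamma\times\Gamma)$ we have $[\![\Phi_d]\!]_{s_0}\ne W$.*

*Proof.* The set $[\![\chi]\!]_{s_0}$ consists of the states at positive positions. The only $a$-classes that meet both this set and its complement are the bridges, whose two states have different colours. So $[\![C\,\mathrm{Inv}]\!]_{s_0}=W$.

The $n$ queries leave $P_b=\Gamma\times\Gamma$ and hence lead to a joined stage $s$. There $\psi$ fails at $z$, so $[\![C\psi]\!]_s=\emptyset$. Thus $\Phi_d$ fails at every positive position. ∎

### 3.2 Bounded calculi respect the semantics

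Once the full pockets are broken, the two halves of $\mathcal M$ look alike far from the bridges. The non-standard semantics then behaves as if their far ends met.

**Lemma 3.6.** *If $\varphi$ is valid in free models and $s$ is not initial, then $[\![\varphi]\!]_s=W$.*

*Proof.* Let $r$ be the modal depth of $\varphi$ and put $L=4m(r+1)$. Build a free model $\mathcal R$ as in Definition 3.2, but without full pockets and with positions taken modulo $L$. We represent its positions by the integers in $(-L/2,L/2]$.

Lemma 3.3(2) holds for $\mathcal R$, with positions ordered cyclically. For every joined $s'$, final or not, $\mathcal R^{s'}$ is connected, since the links lead around the ring from position $1$ to position $0$.

The *role* of a state is its place in Definition 3.2 with $t$ forgotten. It is one of the following: colour $j$ in a pocket $S$, the left or right end of a link, the left or right end of the bridge $(i,j)$, the state $z$, or the state $z'$.

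To a state of colour $j$ in a full pocket we give the role "colour $j$ in a pocket $S$", where $S$ is the $P_a$-class of $j$ at stage $s$. Here $S\ne\Gamma$ because $s$ is not initial. From stage $s$ on, the pieces of a full pocket are just duplicates of ordinary pockets at the same position.

For $w$ in $\mathcal M$, $u$ in $\mathcal R$ and $0\le k\le r$, write $w\equiv_k u$ if they have the same role and their positions are either

- equal, or
- congruent modulo $m$ and both of absolute value greater than $2mk$.

Related states have the same colour. We need two more facts.

(a) *Every state of either model is $\equiv_k$-related to a state of the other.* Use the same position if it lies in $(-L/2,L/2]$. Otherwise use the congruent position in $(L/2-m,L/2]$.

(b) *Let $k\ge1$, $w\equiv_k u$ and $s'\ge s$. For $x\in\{a,b\}$, each $x$-neighbour of $w$ in $\mathcal M^{s'}$ is $\equiv_{k-1}$-related to an $x$-neighbour of $u$ in $\mathcal R^{s'}$, and conversely. If $s'$ is split, the same holds for the members of their components.*

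To prove (b), match the position at offset $e$ from $w$ with the position at offset $e$ from $u$, for $|e|<2m$. Suppose first that the positions of $w$ and $u$ both exceed $2mk$ in absolute value. Then matched positions are congruent modulo $m$, differ from $0$ and $1$, and exceed $2m(k-1)$ in absolute value. In the remaining case matched positions are equal, since $2m(k+1)\le L/2$.

In both cases, pairing states of equal role at matched positions gives a bisimulation between the two windows of positions, and this bisimulation is contained in $\equiv_{k-1}$. The windows contain all neighbours of $w$ and $u$. For split $s'$ they contain the whole components, by Lemma 3.3(2). This proves (b).

We now claim that, for $\theta$ of modal depth at most $k\le r$, all $s'\ge s$ and all $w\equiv_k u$,
$$w\in[\![\theta]\!]_{s'}\iff \mathcal R^{s'},u\models\theta .$$
The proof is by induction on $\theta$. Atoms and Boolean connectives are immediate, and a query only changes $s'$. Knowledge, and $C$ at split stages, follow from (b). At joined stages $C$ quantifies over all states on both sides, so (a) for $k-1$ applies.

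Finally, $\varphi$ holds throughout the free model $\mathcal R^s$. The claim and (a) give $[\![\varphi]\!]_s=W$. ∎

To handle initial stages, we imitate the non-standard semantics by a substitution.

**Lemma 3.7.** *For every set $U$ of stages and every formula $\theta$ there is a formula $\theta^U$ such that*
$$\|\theta^U\|_s=\begin{cases}[\![\theta]\!]_s&\text{if } s\in U,\\ \|\theta\|_s&\text{if } s\notin U.\end{cases}$$

*Proof.* Fix $s$. We show by induction on $\theta$ that, for all $s'=(P'_a,P'_b)\ge s$, the set $[\![\theta]\!]_{s'}$ is the ordinary truth set of some formula in $\mathcal M^s$.

Atoms and Boolean connectives are immediate, and a query only changes $s'$. For $x\in\{a,b\}$, the operator $K_x$ of stage $s'$ is expressed in $\mathcal M^s$ by
$$\xi\mapsto\bigwedge_B\big(\gamma_B\to K_x(\gamma_B\to\xi)\big),$$
where $B$ ranges over the $P'_x$-classes and $\gamma_B=\bigvee_{j\in B}\gamma_j$. If $s'$ is split, its components have bounded size by Lemma 3.3(2), so $C$ is a finite iteration of the conjunction of these two operators. If $s'$ is joined, a formula beginning with $C$ denotes $W$ or $\emptyset$. This completes the induction.

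Choose $\theta_s$ with $\|\theta_s\|_s=[\![\theta]\!]_s$. Let $J$ be the set of joined stages in $U$, and put
$$\theta^U:=\bigvee_{s\in J}(\delta_s\wedge\theta_s)\ \vee\ \Big(\theta\wedge\bigwedge_{s\in J}\neg\delta_s\Big).$$
This formula has the required truth sets by Lemma 3.3(3), since the two semantics agree at split stages. ∎

**Theorem 3.8 (No bounded axiomatisation).** *Suppose there are at least two agents, and let $d\ge1$. The valid formula $\Phi_d$, of query depth $d+1$, is not a theorem of any globally sound $d$-bounded calculus.*

*Proof.* Let $\mathcal T$ be the set of formulas $\varphi$ that are valid in free models and satisfy $[\![\varphi]\!]_s=W$ at every stage. By Lemma 3.5, $\Phi_d\notin\mathcal T$. It suffices to show that $\mathcal T$ is closed under the calculus.

Take a rule with conclusion $S$, and a substitution $\vec\theta$ that puts all its premises into $\mathcal T$. By global soundness, $S(\vec\theta)$ is valid in free models. In view of Lemma 3.6, it remains to prove $[\![S(\vec\theta)]\!]_s=W$ for initial $s$.

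Say that a scheme $S'$, evaluated at $s$, *visits* the stages reached from $s$ by performing the queries above a node of its syntax tree. This includes $s$ itself. Let $U$ be a set of non-final stages, and let $\vec\theta^{\,U}$ apply Lemma 3.7 to each substituted formula. The recursive clauses of the two semantics agree at non-final stages. So induction on $S'$ gives:

- (†) If all visited stages lie in $U$, then $\|S'(\vec\theta^{\,U})\|_s=[\![S'(\vec\theta)]\!]_s$.
- (‡) If no visited stage lies in $U$, then $\|S'(\vec\theta^{\,U})\|_s=\|S'(\vec\theta)\|_s$.

**Case of an axiom.** Let $U$ consist of the stages where $P_a$ has at most $2^d$ classes. None is final, as $2^d<m$. Each query at most doubles the number of classes, so from an initial $s$ the scheme $S$ visits only stages in $U$. The instance $S(\vec\theta^{\,U})$ is valid in free models, and (†) gives $[\![S(\vec\theta)]\!]_s=W$.

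**Case of a rule with premises.** Let $P$ relate two colours if they agree on all queried formulas of the rule. It has at most $2^d<m$ classes. Put
$$U=\{(P_a,P_b): P\subseteq P_a\}.$$
This set contains all initial stages and no final stage. It is closed under the queries of the rule, and its complement is closed under all queries.

Let $S'$ be a premise. Since $S'(\vec\theta)\in\mathcal T$, we have $\|S'(\vec\theta^{\,U})\|_s=W$ at every stage: by (†) if $s\in U$, and by (‡) otherwise. So under the substitution $\vec\theta^{\,U}$ all premises are valid in the closed class of the models $\mathcal M^s$. By global soundness, so is $S(\vec\theta^{\,U})$. Now (†) gives $[\![S(\vec\theta)]\!]_s=W$ for every initial $s$. ∎

The depth $d+1$ cannot be lowered, since a $d$-bounded calculus may take all valid formulas of query depth at most $d$ as axioms.

**Corollary 3.9.** *Suppose there are at least two agents.*

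1. *The system of [6] does not prove the valid formula $\Phi_1$.*
2. *If a class of models contains all free models, its validities have no globally sound finite schematic axiomatisation.*

*Proof.* Part (1) follows from Example 2.3 and Theorem 3.8. For (2), such an axiomatisation is $d$-bounded for some $d\ge1$, and $\Phi_d$ is valid in the class. ∎

Part (1) refutes [6, Theorem 3.7]. The closure and the truth lemma there (Definition 3.3 and Lemma 3.6) have no case for a query followed directly by another query.

Part (2) covers $\mathsf{SPQ}$ and its cost-free version. It also covers the variants suggested in [6, Section 6], where agents know their own budgets or costs.

## 4 Expressivity Profile of $\mathsf{SPQ}$

We now turn to translating queries away. Both lower bounds use the formulas
$$\Psi_n:=[?_a^{p_1}]\cdots[?_a^{p_n}]\,Cq .$$
On suitable chains, $\Psi_n$ counts modulo a prime. We show that the weaker languages cannot do so.

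### 4.1 Chains

In this section $m$ is a prime with $m\le2^n$.

**Definition 4.1 (Chain).** The finite free model $\mathcal N_\ell$ consists of $\ell\ge1$ *slices*. Each slice has a left state $\lambda_j$ and a right state $\rho_j$ of colour $j$, for each $j<m$.

- The $b$-classes are the pairs $\{\lambda_j,\rho_{(j+1)\bmod m}\}$ within a slice.
- The right states of a slice and the left states of the next form one $a$-class. The left states of the first slice form an $a$-class, and so do the right states of the last.
- The letter $q$ is false only at $\rho_0$ of the last slice.

After the queries of $\Psi_n$, the component of the first $\lambda_0$ is a path ending at $\rho_{\ell\bmod m}$ in the last slice. So $\Psi_n$ is false at the first $\lambda_0$ iff $m$ divides $\ell$.

A property of states in chains has a *pattern* $f$. Here $f(t,u)$ is the set of states with the property in the slice of $\mathcal N_{t+u+1}$ that has $t$ slices to its left and $u$ to its right. Call $f$ *tame* if there are $T,\pi\ge1$, with $m\nmid\pi$, such that
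$$f(t+\pi,u)=f(t,u)\ \text{ whenever } t\ge T,\qquad f(t,u+\pi)=f(t,u)\ \text{ whenever } u\ge T.$$

As $m$ is prime, finitely many tame patterns have common values of $T$ and $\pi$. Letters and inequalities are tame, and Boolean connectives preserve tameness. The pattern of $\Psi_n$ is not tame: take $t=0$ and $u\ge T$ with $m\mid u+1$.

The next lemma applies to the chains, and also to their updates by any fixed sequence of queries. Such an update treats all slices except the last in the same way.

Consider an operation that takes $k$ sets of states and returns one. We view its arguments as labels on the chain. A *segment* is a non-empty sequence of consecutive labelled slices, and $y^e$ is the concatenation of $e$ copies of a segment $y$.

The operation *has period $g$* if the following holds for every $y$ and all sufficiently large $e$. In any labelled chain, replacing an occurrence of $y^e$ that avoids the last slice by $y^{e+g}$ does not change the output outside that occurrence.

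**Lemma 4.2.** *An operation with a period $g$ not divisible by $m$ preserves tameness.*

*Proof.* Let the arguments be tame with common $T$ and $\pi$. There are finitely many segments of length $\pi$, so one $e$ is large enough for all of them.

Let $t\ge2T+e\pi$, and consider the labelled chain for $(t,u)$. The $e\pi$ slices that follow the first $T$ each have at least $T$ slices on either side. By tameness they form a power $y^e$, where $y$ has length $\pi$. So the chain is $x\,y^e\,x'$, with the slice under consideration in $x'$.

Again by tameness, the labelled chain for $(t+g\pi,u)$ is $x\,y^{e+g}\,x'$, with the same slice of $x'$ under consideration. So the outputs agree. The argument for $u$ is symmetric, and there $y^e$ avoids the last slice because $T\ge1$. Thus the output is tame with the values $2T+e\pi$ and $g\pi$. ∎

The *left boundary* of a segment consists of the left states of its first slice. Its *right boundary* consists of the right states of its last slice.

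### 4.2 No finite static basis

**Definition 4.3 (MSO connective).** A $k$-ary *MSO connective* $O$ is given by an MSO formula $\alpha(v,X_1,\dots,X_k)$ over the relations $\sim_i$. The formula $O(\varphi_1,\dots,\varphi_k)$ holds at $w$ iff $\alpha$ holds of $w$ and the truth sets of the $\varphi_j$. For a set $\mathcal O$ of such connectives, $\mathcal L(\mathcal O)$ is built from letters and inequalities by Boolean connectives and members of $\mathcal O$.

Examples are individual, common, distributed and relativised common knowledge. So are the universal modality and any fixed formula of PDL or the modal $\mu$-calculus, with its letters read as arguments.

We use the following standard facts, the second of which is the Feferman–Vaught theorem for MSO (see [9]). Fix a finite relational vocabulary and a quantifier rank $r$.

- There are only finitely many rank-$r$ MSO theories.
- The rank-$r$ theory of a disjoint union of two structures, with the summands marked, is determined by the rank-$r$ theories of the summands.
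- After a quantifier-free redefinition of the relations, the new rank-$r$ theory is determined by the old one.

**Theorem 4.4.** *Suppose there are at least two agents. For every finite set $\mathcal O$ of MSO connectives there is an $n$ such that no formula of $\mathcal L(\mathcal O)$ is equivalent to $\Psi_n$, even on finite free models.*

*Proof.* View a segment as a structure with the relations $\sim_i$ and with unary predicates for the labels, the two boundaries and a possible evaluation state. With the last predicate, each connective in $\mathcal O$ becomes a sentence. Let $r$ bound the ranks of these sentences, and let $h$ be the number of rank-$r$ theories.

Colours are not part of this vocabulary, so $h$ does not depend on $m$ or $n$. Choose a prime $m>h$ and an $n$ with $2^n\ge m$.

Concatenation takes a disjoint union, adds the $a$-edges between the two inner boundaries, and resets the boundary predicates. By the facts above, the theories of segments form a semigroup with at most $h$ elements. So $y^e$ and $y^{e+h!}$ have the same theory for $e\ge h$, and exchanging them preserves the theory of the whole chain.

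Thus each connective in $\mathcal O$ has period $h!$, which $m$ does not divide. By Lemma 4.2 and induction, every formula of $\mathcal L(\mathcal O)$ is tame, while $\Psi_n$ is not. ∎

The finiteness of $\mathcal O$ is needed. On free models, $\Psi_n$ is equivalent to the PDL formula $\big[\big(b\cup\bigcup_{j<2^n}(\gamma_j?\,;a\,;\gamma_j?)\big)^*\big]q$.

### 4.3 The query-depth hierarchy

**Theorem 4.5.** *Suppose there are at least two agents, and let $d\ge0$. No $\mathsf{SPQ}$ formula of query depth at most $d$ is equivalent to $\Psi_{d+1}$, even on finite free models.*

*Proof.* Put $n=d+1$. By Bertrand's postulate there is a prime $m$ with $2^d<m\le2^{d+1}$. We prove the following by induction on $\varphi$. If $\sigma$ is a sequence of queries whose length plus the query depth of $\varphi$ is at most $d$, then the pattern of $\varphi$ in the chains updated by $\sigma$ is tame. The theorem follows by taking $\sigma$ empty.

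Atoms and Boolean connectives are immediate, and a query only extends $\sigma$. The value of $K_i\theta$ in a slice depends only on that slice and its neighbours, so it suffices to increase $T$ by one. For the remaining case we show that $C$ has period $(2^d)!$ in the updated chains. Lemma 4.2 then applies, since $m\nmid(2^d)!$.

Call a state *bad* if the argument of $C$ is false there. The *profile* of a segment records which boundary states are connected to each other inside it, and which are connected inside it to a bad state. A path enters and leaves a segment only through its boundaries. So exchanging segments with the same profile does not change the value of $C$ outside them.

Fix $y$. Since $y^e$ is a prefix of $y^{e+1}$, the following data change monotonically as $e$ grows:

- the partition of the left boundary into connected classes gets coarser;
- the set of left boundary states connected to a bad state grows;
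- the set of left boundary states connected to the right boundary shrinks.

The symmetric statements hold on the right. So all these data are constant from some $e_0$ on.

Call a boundary class *crossing* if it is connected to the opposite boundary. For $e\ge e_0$, the only part of the profile that can vary is the bijection $\beta_e$ from the left crossing classes to the right crossing classes. There are at most $2^d$ of each, because boundary states that agree on the queried formulas of $\sigma$ are still $a$-related.

Write $y^{e+1}=y^ey$. For each left crossing class $\Lambda$, the class $\beta_e(\Lambda)$ of the prefix $y^e$ is connected to the class $\beta_{e+1}(\Lambda)$ of $y^{e+1}$. The connections between the right boundary of $y^e$ and that of $y^{e+1}$ depend only on $y$ and on the partition of the right boundary of $y^e$. This partition is constant for $e\ge e_0$.

Hence $\beta_{e+1}=\tau\circ\beta_e$ for a permutation $\tau$ that does not depend on $e\ge e_0$. It permutes at most $2^d$ classes, so its order divides $(2^d)!$. Thus $y^e$ and $y^{e+(2^d)!}$ have the same profile for all $e\ge e_0$. ∎

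## 5 Related Work

The logic $\mathsf{SPQ}$ and its proof system are due to Dolgorukov, Galimullin and Gladyshev [6]. They observe that common knowledge prevents a reduction to the static fragment. Theorem 4.5 extends this observation to every query depth, and Theorem 4.4 to every finite set of MSO connectives.

Baltag, Moss and Solecki [1] axiomatise epistemic actions with common knowledge by an Action Rule that ranges over arbitrary compositions of actions. They also show that public announcements add expressive power to common knowledge, and that private announcements add more. Van Benthem, van Eijck and Kooi [4] obtain reduction axioms from relativised common knowledge for public announcements, and from full epistemic PDL for general actions. Baltag and Smets [2] apply both methods to semi-public reading events, of which there are finitely many for a finite set of agents. Their induction method uses closure under composition. These works show that compositions, or a rich static language, suffice. Our results show that for queries no bounded version suffices, in the senses of Definitions 2.2 and 4.3. We know of no earlier bounds of this kind for semi-public queries.

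Several of our tools come from elsewhere. Wang and Cao [10] used non-standard semantics to prove particular axiomatisations of public announcement logic incomplete. Substituting formulas that recognise the current stage of an update, as in Lemma 3.7, follows an idea from the work of Holliday, Hoshi and Icard on schematic validity [7]. The comparison with a long ring in Lemma 3.6 adapts the classical locality argument that connectivity is not first-order definable [8]. The closest precedent for Theorem 4.4 is the theorem of Beauquier and Rabinovich [3] that MSO over the natural numbers has no finite basis of modalities. Their result concerns all of MSO, whereas ours has to find the missing properties within $\mathsf{SPQ}$.

## 6 Discussion and Future Work

For two or more agents, a complete and globally sound schematic calculus for $\mathsf{SPQ}$ needs axioms or rules with arbitrarily many queries. A translation into static MSO connectives needs infinitely many of them. Both obstacles are present without costs. Our results make no claim about the decidability or model checking theorems of [6].

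We leave three questions open.

1. Theorem 3.8 does not cover rules that merely preserve validity over all models, or rules with side conditions on the substituted formulas, such as freshness of a letter. Can finitely many validity-preserving schematic rules, without such side conditions, axiomatise $\mathsf{SPQ}$?
2. Adding relativised common knowledge yields no reduction, by Theorem 4.4. Does the extended language nevertheless have a globally sound bounded axiomatisation with induction rules?
3. Our bridges survive $d$ queries because queried formulas are propositional. The single query whether $\chi$ would cut them all. Does the lower bound persist when agents may ask about arbitrary formulas?

## References

[1] A. Baltag, L. S. Moss and S. Solecki. Logics for epistemic actions: completeness, decidability, expressivity. arXiv:2203.06744, 2022.

[2] A. Baltag and S. Smets. Learning what others know. In *Proceedings of the 23rd LPAR*, 90–119, 2020. arXiv:2109.07255.

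[3] D. Beauquier and A. Rabinovich. Monadic logic of order over naturals has no finite base. *Journal of Logic and Computation* 12, 243–253, 2002.

[4] J. van Benthem, J. van Eijck and B. Kooi. Logics of communication and change. *Information and Computation* 204(11), 1620–1662, 2006.

[5] H. van Ditmarsch, W. van der Hoek and B. Kooi. *Dynamic Epistemic Logic*. Springer, 2008.

[6] V. Dolgorukov, R. Galimullin and M. Gladyshev. Dynamic epistemic logic of resource bounded information mining agents. In *Proceedings of the 23rd AAMAS*, 2024. arXiv:2401.13369.

[7] W. H. Holliday, T. Hoshi and T. F. Icard. Information dynamics and uniform substitution. *Synthese* 190 (Suppl. 1), 31–55, 2013.

[8] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[9] J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic* 126, 159–213, 2004.

[10] Y. Wang and Q. Cao. On axiomatizations of public announcement logic. *Synthese* 190 (Suppl. 1), 103–134, 2013.
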